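# A Short Proof of Stability and Privacy in Cloud-based Data-Driven Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hosseinalizadeh and Monshizadeh proposed a scheme in which a cloud computes a controller for an unknown linear system from masked data. Their main theorem assumes full-rank data, an input matrix of full column rank, an energy-bounded disturbance and feasibility of the outsourced program. It states that the controller is stabilizing and that the cloud cannot uniquely identify the open-loop or closed-loop matrices. We give a short, self-contained proof with the same hypotheses, program and constants. Stability follows from one triangle inequality and one evaluation of a quadratic form. Both privacy claims follow from one change of the input variable. The same argument covers their theorem for disturbance-free data.

## I. Introduction

Data that are rich enough for controller design often reveal the model of the plant. This is a concern when an external server, called Cloud, carries out the design. Hosseinalizadeh and Monshizadeh [1] address it in three stages. The plant owner masks the input data by a secret feedback transformation. Cloud then computes a gain with a robustness margin. Finally, the owner spends that margin on a secret perturbation of the gain. The main result [1, Thm. 2] guarantees stability, open-loop privacy and closed-loop privacy for disturbed data, and [1, Thm. 1] is its counterpart for clean data.

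*Related studies:* To our knowledge, the only existing proof of this result is the one in [1]. Its stability part has two components. The first is a theorem of Bisoffi, De Persis and Tesi [2, Thm. 1], which is proved with Petersen's lemma, Schur complements and a parametrization of matrix ellipsoids by contractions [2, Prop. 1]. The second encloses a neighborhood of a matrix ellipsoid in a larger ellipsoid [1, Prop. 3]. Its proof fills the appendix of [1] and uses a translation lemma, four auxiliary sets and the same parametrization.

Other tools exist for both components. The matrix S-lemma [3], [4] is an alternative to Petersen's lemma. Kaminaga and Sasahara [5, Thm. 6] enclose Minkowski sums of matrix ellipsoids with positive definite shape matrices, using tunable multipliers. The related question of how far a data-driven gain may be perturbed is studied in [6].

Our proof borrows three ideas. The completed square in (2) below is taken from [2]. Evaluating a matrix inequality along the system matrices is the familiar easy direction of the S-procedure, as in [3]. Feedback transformations were used to generate indistinguishable systems by Sultangazin and Tabuada [7], and in the open-loop argument of [1, Prop. 1]. The scheme and the theorem are due to [1]. The contributions of this note concern the proof:

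1. We prove stability one vector at a time. Each of the two components above becomes a single scalar calculation, with no multiplier, Schur complement or parametrization.
2. We obtain both privacy claims from one family of alternative systems. For the closed loop, [1] argues that a nonzero correction term is unknown to Cloud. Our family exhibits different values of that term which obey all the rules of the scheme.
3. We treat clean and disturbed data together.

*Notation:* The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm. The relations $\prec$ and $\preceq$ refer to the semidefinite order. We write $N^\dagger$ for the Moore–Penrose inverse, $\operatorname{im}N$ for the column space, and $N^{1/2}$ for the positive semidefinite root of $N\succeq0$. A square matrix is *stable* if its eigenvalues lie in the open unit disc.

*Organization:* Section II fixes the setting. Section III recalls the scheme and proves the theorem. Section IV gives a small example, and Section V concludes.

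## II. Preliminaries and Problem setup

### A. Preliminaries

Given $\boldsymbol A\succ0$, $\boldsymbol B$ and a symmetric $\boldsymbol C$, define, for $Z\in\mathbb R^{(n+m)\times n}$,

$$
\Phi(Z):=\boldsymbol C+\boldsymbol B^\top Z+Z^\top\boldsymbol B+Z^\top\boldsymbol AZ,
\qquad
\boldsymbol Q:=\boldsymbol B^\top\boldsymbol A^{-1}\boldsymbol B-\boldsymbol C. \tag{1}
$$

Expanding the square shows that, for all $x\in\mathbb R^n$,

$$
x^\top\Phi(Z)x=\big\|\boldsymbol A^{1/2}(Z+\boldsymbol A^{-1}\boldsymbol B)x\big\|^2-x^\top\boldsymbol Qx. \tag{2}
$$

### B. Problem setup

The plant is

$$
x(t+1)=A_\star x(t)+B_\star u(t)+d(t),
$$

where $A_\star\in\mathbb R^{n\times n}$ and $B_\star\in\mathbb R^{n\times m}$ are unknown. Let $X_0$, $X_1$, $U_0$ and $D_0$ have the columns $x(t)$, $x(t+1)$, $u(t)$ and $d(t)$, respectively, for $t=0,\dots,T-1$. Then

$$
X_1=A_\star X_0+B_\star U_0+D_0. \tag{3}
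$$

The owner applies a pre-processing map $f_0$ to the data. Cloud runs an algorithm $f_1$ on the result. A post-processing map $f_2$ turns Cloud's answer into a feedback $u=K_\star x$. We work under the standing assumptions of [1].

**Assumption 1.** The matrix $\begin{bmatrix}X_0\\U_0\end{bmatrix}$ has rank $n+m$, the matrix $B_\star$ has rank $m$, and $D_0D_0^\top\preceq\Delta\Delta^\top$ for a known matrix $\Delta$.

**Assumption 2.** Cloud runs $f_1$ as prescribed. It knows $f_0$ and $f_2$, but not their secret parameters, which we call keys.

In [1], a matrix is private if Cloud's information does not determine it uniquely. To spell this out, call a *run* any plant, experiment and choice of keys that satisfy Assumption 1 and the rules of the scheme. Two runs are *indistinguishable* if Cloud receives the same data and returns the same answer in both. A matrix is *private* if it has a different value in some run that is indistinguishable from the true one. This is a notion of non-identifiability, and no statistical or cryptographic guarantee is claimed.

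**Problem 1.** For the scheme of [1], show that whenever the outsourced program is feasible, $A_\star+B_\star K_\star$ is stable and each of $A_\star$, $B_\star$ and $A_\star+B_\star K_\star$ is private.

## III. Preserving privacy for systems with and without disturbance

We first recall the scheme and then solve Problem 1.

### A. The scheme

*Pre-processing $f_0$.* The owner draws keys $F_1\in\mathbb R^{m\times n}$ and $G_1\in\mathbb R^{m\times m}$ with $I+G_1$ invertible. Cloud receives $(X_0,X_1,V_0)$, where $V_0$ is defined by

$$
U_0=F_1X_0+(I+G_1)V_0. \tag{4}
$$

By (4), the matrices $W:=\begin{bmatrix}X_0\\V_0\end{bmatrix}$ and $\begin{bmatrix}X_0\\U_0\end{bmatrix}$ have the same row space, so $W$ has full row rank. Equation (3) becomes

$$
X_1=Z_1^\top W+D_0,\qquad
Z_1^\top:=\begin{bmatrix}A_\star+B_\star F_1&B_\star(I+G_1)\end{bmatrix}. \tag{5}
$$

*Algorithm $f_1$.* Cloud forms

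$$
\boldsymbol A=WW^\top,\qquad \boldsymbol B=-WX_1^\top,\qquad \boldsymbol C=X_1X_1^\top-\Delta\Delta^\top. \tag{6a}
$$

In the version for clean data, where $D_0=0$, it uses instead

$$
\boldsymbol A=I,\qquad \boldsymbol B=-(X_1W^\dagger)^\top,\qquad \boldsymbol C=\boldsymbol B^\top\boldsymbol B. \tag{6b}
$$

By (5), choice (6a) gives $\Phi(Z_1)=D_0D_0^\top-\Delta\Delta^\top$, while (6b) gives $\boldsymbol B=-Z_1$ and $\Phi(Z_1)=0$. In both cases,

$$
\boldsymbol A\succ0,\qquad \Phi(Z_1)\preceq0, \tag{7}
$$

and hence $\boldsymbol Q\succeq0$ by (2). Set

$$
a:=\|\boldsymbol A^{1/2}\|,\qquad c(\gamma):=2\gamma a\|\boldsymbol Q^{1/2}\|+\gamma^2a^2 .
$$

Cloud seeks $P=P^\top$, $Y$ and a value $\gamma>0$, as large as possible, such that

$$
\mathcal L:=\begin{bmatrix}
-P-\boldsymbol C+c(\gamma)I&0&\boldsymbol B^\top\\
0&-P&\begin{bmatrix}P&Y^\top\end{bmatrix}\\
\boldsymbol B&\begin{bmatrix}P\\Y\end{bmatrix}&-\boldsymbol A
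\end{bmatrix}\prec0. \tag{8}
$$

The middle block forces $P\succ0$, and Cloud returns $\gamma$ and $\bar K:=YP^{-1}$. With (6a) this is program (29) of [1]. With (6b) we have $c(\gamma)=\gamma^2$, and it is program (15) of [1].

*Post-processing $f_2$.* Write $L:=\begin{bmatrix}I\\\bar K\end{bmatrix}$. The owner draws keys $F_2,G_2$ whose increment $H:=\begin{bmatrix}F_2-F_1&G_2-G_1\end{bmatrix}$ satisfies

$$
\|B_\star\|\,\|H\|\le\gamma,\qquad HL\neq0, \tag{9}
$$

and applies $K_\star:=F_2+(I+G_2)\bar K$. The closed-loop matrix is therefore

$$
M:=A_\star+B_\star K_\star=Z_2^\top L,\qquad Z_2^\top:=Z_1^\top+B_\star H. \tag{10}
$$

### B. Stability and privacy

The next statement contains Theorems 1 and 2 of [1].

**Theorem 1.** *Let Assumptions 1 and 2 hold. Take $(\boldsymbol A,\boldsymbol B,\boldsymbol C)$ from (6a), or alternatively from (6b) if $D_0=0$. Suppose that Cloud finds a triple $(P,Y,\gamma)$, optimal or not, that satisfies (8) with $\gamma>0$, and that $H$ satisfies (9). Then:*

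*(i) Stability: $A_\star+B_\star K_\star$ has all its eigenvalues in the open unit disc.*

*(ii) Open-loop privacy: each of $A_\star$ and $B_\star$ is private.*

*(iii) Closed-loop privacy: $A_\star+B_\star K_\star$ is private.*

*Claims (ii) and (iii) hold even if Cloud is told $D_0$.*

*Proof of (i):* Fix a unit vector $x\in\mathbb R^n$ and put

$$
r_i:=\big\|\boldsymbol A^{1/2}(Z_i+\boldsymbol A^{-1}\boldsymbol B)x\big\|\quad(i=1,2),\qquad s:=\|\boldsymbol Q^{1/2}x\|.
$$

By (2) and (7), $r_1\le s$. By (9), $\|Z_2-Z_1\|\le\gamma$, so the triangle inequality gives $r_2\le s+\gamma a$. Using (2) again,

$$
x^\top\Phi(Z_2)x=r_2^2-s^2\le2\gamma as+\gamma^2a^2\le c(\gamma). \tag{11}
$$

Now evaluate (8) at the vector $\xi$ with blocks $x$, $-M^\top x$ and $-Z_2x$. Since $Z_2^\top\begin{bmatrix}P\\Y\end{bmatrix}=Z_2^\top LP=MP$, we get

$$
\begin{aligned}
0>\xi^\top\mathcal L\xi
&=x^\top\big(-P-MPM^\top+2MPM^\top\big)x+c(\gamma)-x^\top\Phi(Z_2)x\\
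&\ge x^\top(MPM^\top-P)x .
\end{aligned}
$$

Thus $MPM^\top\prec P$. If $M^\top v=\lambda v$ with $0\ne v\in\mathbb C^n$, then $|\lambda|^2v^*Pv<v^*Pv$, so $|\lambda|<1$.

*Proof of (ii) and (iii):* Take $S\in\mathbb R^{m\times n}$ and a scalar $\tau$ with $0<|\tau|\le1$. The change of input $u=Sx+\tau\hat u$ leads to

$$
\begin{gathered}
\hat A=A_\star+B_\star S,\qquad \hat B=\tau B_\star,\qquad \hat U_0=\tau^{-1}(U_0-SX_0),\\
\hat F_1=\tau^{-1}(F_1-S),\qquad I+\hat G_1=\tau^{-1}(I+G_1).
\end{gathered} \tag{12}
$$

These matrices satisfy (3)–(5) with the same $X_0$, $X_1$, $V_0$, $D_0$ and $Z_1$, and both ranks in Assumption 1 are unchanged. Cloud thus faces the same problem, to which it gives the same answer. Keep also the increment $H$, which still satisfies (9) because $\|\hat B\|\le\|B_\star\|$.

We have built a run that is indistinguishable from the true one and has the same $D_0$. By (10), its state, input and closed-loop matrices are

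$$
A_\star+B_\star S,\qquad \tau B_\star,\qquad M+(\tau-1)B_\star HL .
$$

Since $B_\star$ is injective and $HL\ne0$, all three differ from the true ones whenever $S\neq0$ and $\tau\ne1$. $\square$

*Remark 1.* About $Z_1$ and $Z_2$, the proof of (i) uses only $\Phi(Z_1)\preceq0$ and $\|Z_2-Z_1\|\le\gamma$. Hence (11) proves the whole inclusion of [1, Prop. 3]. Likewise, under the gain $\bar K$, the matrix $P$ is a common Lyapunov matrix for all systems within distance $\gamma$ of $\{Z:\Phi(Z)\preceq0\}$. A singular $\boldsymbol Q$ needs no separate treatment.

*Remark 2.* The family (12) also handles either of two kinds of side information. If Cloud learns $\|B_\star\|$ and $H$, take $\tau=-1$, which preserves both. If instead Cloud knows an open set from which $(F_1,G_1)$ was drawn, take $(S,\tau)$ close to $(0,1)$.

### C. What Cloud can infer

The proof of Theorem 1 is complete. As a supplement, replacing $\tau$ by a matrix recovers the full open-loop family of [1, Prop. 1] and determines the closed-loop ambiguity exactly.

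**Proposition 1.** *Under the hypotheses of Theorem 1, consider all runs that are indistinguishable from the true one and have the same $D_0$.*

*(i) Their plants are exactly the pairs $(A_\star+B_\star S,\;B_\star R)$ with $S\in\mathbb R^{m\times n}$ and $R\in\mathbb R^{m\times m}$ invertible.*

*(ii) Their closed-loop matrices are exactly the matrices $(Z_1^\top+E)L$ with $\operatorname{im}E\subseteq\operatorname{im}B_\star$, $\|E\|\le\gamma$ and $EL\neq0$.*

*Proof:* Mark the quantities of such a run by hats. As $W$ has full row rank, (5) forces $\hat Z_1=Z_1$. The plant therefore has the form in (i), with $R=(I+G_1)(I+\hat G_1)^{-1}$ and $S=F_1-R\hat F_1$. By (9) and (10), the closed loop has the form in (ii), with $E=\hat B\hat H$.

Conversely, given $(S,R)$, use (12) with $\hat B=B_\star R$ and with $R^{-1}$ in place of $\tau^{-1}$. As before, every $\hat H$ with $\|\hat B\|\|\hat H\|\le\gamma$ and $\hat HL\neq0$ completes an indistinguishable run. For (i), take $\hat H=\varepsilon H$ with $\varepsilon>0$ small. For (ii), choose $R$ so that $\hat B$ has orthonormal columns, and take $\hat H=\hat B^\top E$. Then $\hat B\hat H=E$, so $\hat HL\neq0$, and $\|\hat B\|\|\hat H\|\le\|E\|\le\gamma$. $\square$

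## IV. Case study

The following scalar example can be checked by hand. Let $(A_\star,B_\star)=(1.6,\,0.5)$, $\Delta=0.1$ and

$$
X_0=\begin{bmatrix}0&1\end{bmatrix},\quad X_1=\begin{bmatrix}1&1\end{bmatrix},\quad U_0=\begin{bmatrix}2&-1\end{bmatrix},\quad D_0=\begin{bmatrix}0&-0.1\end{bmatrix}.
$$

The keys $(F_1,G_1)=(-1,1)$ give $V_0=\begin{bmatrix}1&0\end{bmatrix}$, and (6a) gives $\boldsymbol A=I$ and $\boldsymbol Q=0.01$. The triple $(P,Y,\gamma)=(0.4,-0.4,0.4)$ satisfies (8), because eliminating the last block leaves $\operatorname{diag}(-0.15,-0.08)$. With $H=\begin{bmatrix}0.8&0\end{bmatrix}$ we obtain $K_\star=-2.2$ and $M=0.5$. Here $\Phi(Z_2)=0.24=c(\gamma)$, so (11) can hold with equality.

Now take $S=1$ and $\tau=-1$ in (12). The plant $(2.1,-0.5)$, with input data $\begin{bmatrix}-2&2\end{bmatrix}$ and keys $(\hat F_1,\hat G_1)=(2,-3)$, sends Cloud the same matrices. Its final gain is $4.8$, and its closed loop is $-0.3$ rather than $0.5$.

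## V. Conclusion

We have reproved the two theorems of [1] under their original hypotheses, using only elementary linear algebra. The term $c(\gamma)$ in Cloud's program is what results from squaring a triangle inequality, and one test vector turns the program into a Lyapunov inequality. A change of the input variable leaves Cloud's data fixed while altering the state, input and closed-loop matrices at once.

## References

[1] T. Hosseinalizadeh and N. Monshizadeh, "Preserving privacy in cloud-based data-driven stabilization," arXiv:2410.17353, 2024.

[2] A. Bisoffi, C. De Persis, and P. Tesi, "Data-driven control via Petersen's lemma," *Automatica*, vol. 145, 110537, 2022. Numbering follows arXiv:2109.12175.

[3] H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, "From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma," *IEEE Trans. Autom. Control*, vol. 67, no. 1, pp. 162–175, 2022.

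[4] H. J. van Waarde, M. K. Camlibel, J. Eising, and H. L. Trentelman, "Quadratic matrix inequalities with applications to data-based control," arXiv:2203.12959, 2022.

[5] T. Kaminaga and H. Sasahara, "Scalable outer approximation of Minkowski sums of matrix ellipsoids for data-driven control," arXiv:2604.15586, 2026.

[6] Y. Li, A. Shakouri, and M. K. Camlibel, "Fragility analysis of data-driven feedback gains," arXiv:2510.00717, 2025.

[7] A. Sultangazin and P. Tabuada, "Symmetries and isomorphisms for privacy in control over the cloud," *IEEE Trans. Autom. Control*, vol. 66, no. 2, pp. 538–549, 2021.
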